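\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}

\title{Relations as Masks: A Short Proof of Geometric Factual Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much machinery does a transformer need to recall a fact stored in its embeddings? \citet{ravfogel2026} proved that one layer of dimension $O(R\log N)$ recalls $R$ arbitrary bijections on $N$ entities, using either a small MLP or $R$ attention heads. Their proof draws random near-orthogonal codes and builds two different circuits to recognize the queried relation. We give a deterministic half-page proof that needs neither the random codes nor the circuits. Each relation is embedded as a \emph{mask}, equal to $0$ on the coordinates it asks for and $-1$ elsewhere. The MLP is then the map $z\mapsto\mathrm{ReLU}(-z)$, the attention matrices are multiples of coordinate projections, and one set of embeddings proves both halves of the theorem in the smaller dimension $2R\lceil\log_2N\rceil$. We also give short proofs of their multi-hop constructions and of a sharper form of their lower bound. The local part of that bound requires a hypothesis on the unembedding, and we show that it fails without one.
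\end{abstract}

\section{Introduction}

A language model that knows many attributes of an entity must store them all and return only the one requested. One account places the facts in weight matrices that serve as associative memories \citep{bietti2023,nichani2025}. In the \emph{geometric} account of \citet{ravfogel2026}, the embedding of a subject lists its $R$ attributes, and the transformer layer picks an item from the list. Their main theorem (Theorem~4.1 there) says that a dimension logarithmic in the number $N$ of entities is then enough, whether the selection is made by an MLP or by attention alone.

Their proof has three parts. A probabilistic lemma supplies near-orthogonal codes. An MLP with two hidden layers compares the relation's index with each possible value and gates the list accordingly. A separate construction, with different embeddings and a second random code, makes the comparison in saturated attention heads. Both constructions spend their effort converting the \emph{name} of a relation into a pattern of coordinates to suppress. The embeddings are ours to choose, which suggests a question: \emph{why not let that pattern be the embedding of the relation?}

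We show that this choice leaves almost nothing to construct. A negative mask added to the list makes a ReLU erase the unwanted items. The same mask, used as query and key, turns the unwanted heads away from the subject. Finally, if all attribute codes have the same number of ones, whatever remains of the mask shifts all logits equally and can be ignored.

\paragraph{Our contributions:}
\begin{itemize}
\item \textbf{A short proof of logarithmic memorization (Theorem~\ref{thm:single}).} We prove both halves of the main theorem from one explicit embedding, with no lemma, bias, auxiliary coordinate or limit. The proof, in Appendix~\ref{app:single}, accounts for the residual connections, the exact softmax and the decoding. It uses nothing from the rest of the paper.

\item \textbf{Short proofs for multi-hop recall (Theorems~\ref{thm:lower}--\ref{thm:cot}).} As a supplement, we treat the other three theorems of their Section~4, keeping their numbering. For a fixed unembedding, our lower bound closes the gap in their Remark~4.1. For a tied unembedding, their local bound is false (Appendix~\ref{app:tied}).
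\end{itemize}

\section{Preliminaries and Problem Setup}

We work in the setting of \citet{ravfogel2026}. Logarithms are in base $2$, $[N]=\{1,\dots,N\}$, $\one$ is the all-ones vector, $e_r$ is a standard basis vector, and $[z]_+$ is the coordinatewise ReLU.

\subsection{Task Formulation: Multi-Hop Factual Recall}

There are $N\ge2$ entities and $R$ relations, given by bijections $g_1,\dots,g_R:[N]\to[N]$. A \emph{$k$-hop query} is a token sequence $(s_0,r_1,\dots,r_k)\in[N]\times[R]^k$, occupying positions $0,\dots,k$. Its answer is $s_k$, where $s_i=g_{r_i}(s_{i-1})$. The \emph{single-hop} problem is the case $k=1$. A model solves the problem if its predicted next token is the answer on every query. With chain-of-thought (CoT), it may first generate intermediate tokens, each of which is appended to its input.

\subsection{Architecture}

Tokens are embedded in $\R^d$. Given states $z_0,z_1,\dots$, a causal attention head with matrices $W_Q,W_K,W_V$ outputs at position $t$ the vector
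\[
\sum_{i\le t}a_{ti}\,W_Vz_i,\qquad (a_{ti})_{i\le t}=\mathrm{softmax}\big(\inner{W_Qz_t,W_Kz_i}\big)_{i\le t}.
\]
It has head dimension $d_h$ if its matrices factor through $\R^{d_h}$, and it is \emph{uniform} if $W_Q=W_K=0$. A layer adds the outputs of its heads to each state and then applies $z\mapsto z+\mathrm{MLP}(z)$. Our MLPs have one hidden ReLU layer, whose size is the \emph{width}. As in the original analysis, there is no normalization. Each entity $v$ has an unembedding vector $u_v$. If $h$ is the final state at the last position, the prediction is the $v\in[N]$ with the largest \emph{logit} $\inner{u_v,h}$.

\section{Related Work}

The closest work is \citet{ravfogel2026}, whose proof of the main theorem is the only one we know. We keep two of their ideas: stacking the attribute codes in the subject embedding, and assigning one head to each relation. Our multi-hop constructions also follow their storage schemes, and our lower bound follows their plan of a global count and a count over disjoint trees. Binary codes already appear in their multi-hop proofs. In particular, their CoT proof contains a selector with one hidden layer, whose weights and biases test the bits of the relation. We dispense with that test, and our embeddings serve the attention-only case as well.

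Suppressing a value by shifting it below zero before a ReLU is standard. It is the conditional of \citet{yang2025}, adapted from \citet{perez2021}. \citet{shin2025} use it to extract a table entry, with a one-hot shift carried by the residual connection. Following a binary word by its complement is the classical dual-rail code. Our contribution is to combine these devices so that one relation embedding acts as the ReLU gate, the query and the key, while having no direct effect on the decoder.

\citet{nichani2025} study recall with random embeddings, where the attention or MLP parameters grow nearly linearly with the number of facts. With trained embeddings, \citet{basareh2026} find experimentally that the required dimension grows logarithmically.

\section{Factual Recall with Relations as Masks}\label{sec:results}

We first state the main theorem and explain the idea of its proof. We then turn to the multi-hop lower bound and to the constructions without and with CoT.

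\subsection{Single-Hop Factual Recall}

\begin{theorem}\label{thm:single}
Let $\ell=\lceil\log N\rceil$. The single-hop problem is solved in embedding dimension $d=2R\ell$ by a $1$-layer transformer of each of the following kinds:
\begin{enumerate}
\item one uniform attention head, and an MLP with one hidden layer of width $d$;
\item $R$ attention heads of dimension $2\ell$, and no MLP.
\end{enumerate}
In both cases only the subject embeddings depend on the facts, all embedding and unembedding entries lie in $\{0,\pm1\}$, and the correct logit exceeds every other by at least $1/6$.
\end{theorem}

The original statement allows $d=6R\log N+1$ and a $3$-layer MLP of width $O(R\log N)$ in the first case. In the second it allows $d=6R\log N+6\log R+1$ and $R$ heads of dimension $6\log N$. Since $2\ell\le4\log N$, Theorem~\ref{thm:single} implies it: pad with zero coordinates and, in the first case, pass the nonnegative hidden activations through an identity layer.

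Appendix~\ref{app:single} contains the proof. The subject embedding has one block per relation, and relation $r$ is embedded as $0$ on block $r$ and $-1$ elsewhere. After uniform attention, every block but the $r$-th is negative, and the identity $z+[-z]_+=[z]_+$ finishes the first case. In the second, head $j$ sees only block $j$. Head $r$ has a zero query, so it gives the subject weight exactly $1/2$. In any other head the mask matches itself and opposes the subject, whose weight is therefore exponentially small. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[h]
\centering
\small
\begin{tabular}{lll}
\toprule
\textbf{Ingredient} & \textbf{\citet{ravfogel2026}} & \textbf{This proof}\\
\midrule
Attribute codes & random; Hoeffding and a union bound & bits and their complements\\
Relation embeddings & an index (MLP); a random code and a flag (heads) & one mask for both\\
MLP & equality tests, then two-sided gates & $[-z]_+$\\
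Attention heads & thresholded queries, large scale factor & scaled block projections\\
\bottomrule
\end{tabular}
\caption{What each proof of the single-hop theorem uses.}
\label{tab:compare}
\end{table}

\subsection{The Information Bottleneck for Multi-Hop Recall}

Consider an architecture with $W$ bits of attention and MLP parameters and $D$ bits per token embedding, whose positional encodings are independent of the facts. Its unembedding is \emph{tied} if $u_v$ is the embedding of $v$. We call it \emph{fixed} if it is independent of the facts, or if its bits are included in $W$.

\begin{theorem}\label{thm:lower}
Let $R,k\ge2$. Suppose that for every choice of bijections, some setting of the bits solves the $k$-hop problem without CoT.
\begin{enumerate}
\item \textbf{Global bound:} If the unembedding is tied or fixed, then
\[
W+RD\ge(R-1)N\log(N/e)-ND.
\]
\item \textbf{Local bound:} If the unembedding is fixed, then for every integer $0\le p\le N/(4R^{k-1})$,
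\[
W+RD\ge p\big[R^k(\log N-1)-D\big].
\]
\end{enumerate}
\end{theorem}

The original local bound is the case $p=\lfloor N/(2R^{2k})\rfloor$. The proof, in Appendix~\ref{app:lower}, is shorter because it chooses its instances. Setting $g_1$ to the identity replaces the analysis of which instances have the same answers. Planting disjoint trees replaces their greedy extraction from a given graph.

Planting also leaves room for more trees. If $N\ge4R^{k-1}$ and $D\le\frac12R^k(\log N-1)$, the largest allowed $p$ is at least $N/(8R^{k-1})$, and so
\[
W+RD\ge\tfrac1{16}NR(\log N-1).
\]
This range includes the whole regime $R<D<R^k$ left open in Remark~4.1 of \citet{ravfogel2026}. Throughout it, a model with a fixed unembedding needs, outside its subject embeddings, a constant fraction of the bits of the full fact table.

\begin{remark}
The original statement does not specify the unembedding. Its proof takes it to be tied, but the local count omits the embeddings of the candidate answers, on which a tied decoder depends. Proposition~\ref{prop:tied} shows that the local bound is false in that case, so a hypothesis such as ours is needed.
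\end{remark}

\subsection{Multi-Hop Constructions without Chain-of-Thought}

\begin{theorem}\label{thm:nocot}
The $k$-hop problem is solved by a transformer of each of the following kinds:
\begin{enumerate}
\item \textbf{Key-value memory:} depth $k$, dimension $O(k+\log N+\log R)$ and width $O(NR)$.
\item \textbf{Embedding pre-computation:} depth $\min\{k,2\}$, dimension $O(R^k\log N+k)$ and width $O(R^k\log N)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nocot} and uses only uniform attention. The first construction is the original lookup table with simpler routing. In the second, the original descends a tree of answers, one level per layer. Masks can be added, however, so all $k$ selections can be made at once.

\subsection{Multi-Hop Recall with Chain-of-Thought}

\begin{theorem}\label{thm:cot}
With CoT, the $k$-hop problem is solved by a $1$-layer transformer of dimension $O(R\log N+k)$ and width $O(R\log N)$.
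\end{theorem}

At each step, attention adds the current entity to the next mask, and the MLP of Theorem~\ref{thm:single} does the rest. Appendix~\ref{app:cot} gives the details.

\section{Discussion}

The geometric account moves the facts from the weights into the subject embeddings. Our proof also moves the selection pattern into the relation embeddings. The single-hop layer is then left with diagonal matrices, and its correctness reduces to one ReLU identity and one two-term softmax.

\paragraph{Limitations.} These are statements about representation, and we make no claim that training finds masks. Our codes are not near-orthogonal, which the theorem does not require. If a larger margin is wanted, the binary digits can be replaced by the words of any error-correcting code, with no change to the proof. The right multi-hop tradeoff for a learned unembedding is not determined here.

\appendix
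\section*{Appendix}

\section{Proofs from Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

\begin{proof}
Let $c_v\in\{0,1\}^{2\ell}$ consist of the $\ell$ binary digits of $v-1$ followed by their complements. These vectors are distinct and each has exactly $\ell$ ones, so
\begin{equation}\label{eq:code}
\inner{c_y,c_y}=\ell,\qquad 0\le\inner{c_v,c_y}\le\ell-1\quad\text{for }v\ne y.
\end{equation}
Split $\R^d$ into $R$ blocks of length $2\ell$, and let $P_j$ be the coordinate projection onto block $j$. Define the subject embeddings, relation embeddings and unembeddings by
\begin{equation}\label{eq:embed}
x_s=(c_{g_1(s)},\dots,c_{g_R(s)}),\qquad m_r=P_r\one-\one,\qquad u_v=(c_v,\dots,c_v).
\end{equation}
Fix a query $(s,r)$, its answer $y=g_r(s)$, and an entity $v\ne y$.

\paragraph{MLP construction.}
Take $W_Q=W_K=0$, $W_V=I$ and $\mathrm{MLP}(z)=[-z]_+$. After attention, the last state is $z=m_r+\frac12(x_s+m_r)$. Its block $r$ is $\frac12c_y$, and all its other entries are negative. The output is $h=z+[-z]_+=[z]_+$, so by \eqref{eq:code},
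\[
\inner{u_y-u_v,h}=\tfrac12\inner{c_y-c_v,c_y}\ge\tfrac12.
\]

\paragraph{Attention-only construction.}
Give head $j$ the matrices $W_Q=R\,P_j$ and $W_K=W_V=P_j$, all of rank $2\ell$. Let $\alpha_j$ be the weight that it puts on the subject from the last position. For $j=r$ the query is zero, so $\alpha_r=\frac12$. For $j\ne r$ the subject scores $-R\ell$ and the relation scores $2R\ell$, so $\alpha_j=1/(1+e^{3R\ell})<1/(3R\ell)$. The output is
\[
h=\sum_j\alpha_jP_jx_s+\Big(m_r+\sum_j(1-\alpha_j)P_jm_r\Big).
\]
The vector in parentheses is constant on each block, so it is orthogonal to $u_y-u_v$, whose blocks each sum to zero. By \eqref{eq:code},
\[
\inner{u_y-u_v,h}=\sum_j\alpha_j\inner{c_y-c_v,c_{g_j(s)}}\ge\frac12-\frac{(R-1)\ell}{3R\ell}>\frac16.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\textbf{Global bound.} Let $g_1$ be the identity. The query $(s,r,1,\dots,1)$ has answer $g_r(s)$, so the $(N!)^{R-1}$ choices of $g_2,\dots,g_R$ need different settings of the $W+RD+ND$ bits. Take logarithms and use $N!\ge(N/e)^N$.

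\medskip\noindent
\textbf{Local bound.} Fix $p$ disjoint complete $R$-ary trees of depth $k-1$ with vertices in $[N]$. Together they use at most $2pR^{k-1}\le N/2$ vertices. Let $g_r$ send each non-leaf to its $r$-th child. Next choose the $pR^k$ values $g_r(v)$, for $v$ a leaf and $r\in[R]$, one at a time, keeping each $g_r$ injective. So far $g_r$ is defined only on tree vertices, so every choice has at least $N/2$ options. Finally, extend each $g_r$ to a bijection.

The chosen values are exactly the answers to the $k$-hop queries that start at a root. These queries therefore have at least $(N/2)^{pR^k}$ possible answer tables. With a fixed unembedding, the model's answers to them are determined by the $W+RD+pD$ bits of the weights, the relation embeddings and the root embeddings. Hence $W+RD+pD\ge pR^k(\log N-1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nocot}}\label{app:nocot}

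From here on, a state is divided into named groups of coordinates, called \emph{registers}. Registers that are not specified start at zero. The register $\pi=(\pi_0,\pi_1,\dots)$ holds a one-hot positional encoding.

\begin{proof}
\textbf{Key-value memory.} Use the codes of \eqref{eq:code} with $\ell=\lceil\log\max\{N,R\}\rceil$, and three registers $A,B,C\in\R^{2\ell}$. Subject $s$ has $A=c_s$, relation $r$ has $C=c_r$, and $u_v$ has $A=c_v$. We maintain the following invariant, which holds for $i=0$: after $i$ layers, $B=0$ everywhere, and $A$ equals $c_{s_i}$ at position $i$ and zero elsewhere.

In layer $i$, a uniform head adds $i+1$ times the average of $A$ to $B$. Then $B=\lambda c_{s_{i-1}}$, where $\lambda=1$ at position $i$ and $0\le\lambda\le2$ elsewhere. For each pair $(s,r)$, the MLP adds
\[
\big[\inner{c_s,B}+\inner{c_r,C}+2\ell\pi_i-4\ell+1\big]_+\;c_{g_r(s)}
\]
to $A$. Away from position $i$, the argument of the ReLU is at most $1-\ell\le0$. At position $i$, by \eqref{eq:code}, it is $1$ for $(s,r)=(s_{i-1},r_i)$ and at most $0$ otherwise. Another $4\ell$ neurons erase the old contents by subtracting $[A]_+=A$ and $[B]_+=B$. This restores the invariant. After $k$ layers the logits are $\inner{c_v,c_{s_k}}$, so the prediction is $s_k$. The dimension is $6\ell+k+1$ and the width is $NR+4\ell$.

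\medskip\noindent
\textbf{Embedding pre-computation.} By Theorem~\ref{thm:single} we may assume $k\ge2$. Let $\ell=\lceil\log N\rceil$. A register $X$ has one block of length $2\ell$ for each word $w\in[R]^k$. In block $w$, subject $s$ holds the code of the answer to $(s,w)$, and $u_v$ holds $c_v$. Relation $r$ has $T=e_r$ in a register $T\in\R^R$. Let $m_{i,r}$ equal $-1$ on the blocks with $w_i\ne r$ and $0$ on the others.

The first layer has no attention, and its MLP adds $\sum_{i\in[k],\,r\in[R]}[T_r+\pi_i-1]_+\,m_{i,r}$ to $X$. Position $i\ge1$ now has $X=m_{i,r_i}$. In the second layer, a uniform head adds $k+1$ times the average of $X$ to $X$. At the last position, block $(r_1,\dots,r_k)$ is touched by no mask and equals $c_{s_k}$. Every other block is lowered by at least $1$ and is nonpositive. The MLP adds $[-X]_+$ to $X$, so the logits are again $\inner{c_v,c_{s_k}}$.

The dimension is $2\ell R^k+R+k+1$. The second MLP has width $2\ell R^k$. The first has width $kR\le R^k$ if $R\ge2$, and can be omitted if $R=1$ because the masks vanish.
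\end{proof}

\subsection{Proof of Theorem~\ref{thm:cot}}\label{app:cot}

\begin{proof}
Use registers $X,Y\in\R^{2R\ell}$ and $\pi\in\R^{2k}$. Place the embeddings of \eqref{eq:embed} in $X$ and the unembeddings in $Y$. At step $i\in[k]$, suppose that $s_1,\dots,s_{i-1}$ have been generated, so the last position is $k+i-1$. The token $r_i$ is at position $i$. The token $s_{i-1}$ is at position $0$ if $i=1$, and at the last position otherwise.

Let $W_K$ read $\pi$, and let $W_Q$ map the encoding of position $k+i-1$ to $\beta$ times the indicator vector of these two positions. Let $W_V$ write $2X$ into $Y$, and let the MLP add $[-Y]_+$ to $Y$. As $\beta\to\infty$, the final value of $Y$ at the last position tends to
\[
[x_{s_{i-1}}+m_{r_i}]_+=P_{r_i}x_{s_{i-1}},
\]
so the logits tend to $\inner{c_v,c_{s_i}}$. There are finitely many queries and steps. By \eqref{eq:code}, one finite $\beta$ therefore makes the prediction $s_i$ in all of them. The dimension is $4R\ell+2k$ and the width is $2R\ell$.
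\end{proof}

\section{Tied Unembeddings}\label{app:tied}

A tied model can answer a two-hop query by meeting in the middle. It takes one step forward from the subject and one step backward from each candidate answer.

\begin{proposition}\label{prop:tied}
With a tied unembedding, the $2$-hop problem can be solved without CoT using $D=O(R\log N)$ and $W=O(R^3\log^2N)$ bits.
\end{proposition}

For $R=\lceil\log N\rceil$ this gives $W+RD=O(\log^5N)$. The original local bound would require
\[
W+RD\ge\Big\lfloor\frac N{2R^4}\Big\rfloor\big[R^2(\log N-1)-D\big]=\Omega\Big(\frac N{\log N}\Big),
\]
so it fails for large $N$.

\begin{proof}
Let $\ell=\lceil\log N\rceil$, and use registers $F,B\in\R^{2R\ell}$, $T,T'\in\R^R$ and $\pi\in\R^3$. Entity $v$ has blocks $F_j=c_{g_j(v)}$ and $B_j=c_{g_j^{-1}(v)}$ for $j\in[R]$. Relation $r$ has $T=e_r$.

The first layer has no attention, and its MLP adds $[T_j+\pi_1-1]_+$ to $T'_j$ for each $j$. In the second layer, a uniform head adds three times the average of $(F,T')$ to $(F,T')$. The last position now has $F_j=c_{g_j(s_0)}$, $B=0$, $T'=e_{r_1}$ and $T=e_{r_2}$. The MLP erases $F$ by subtracting $[F]_+$, and for each pair $(j,j')$ it adds
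\[
\big[F_j+(T'_j+T_{j'}-2)\one\big]_+
\]
to $B_{j'}$. Only the pair $(r_1,r_2)$ contributes, and it contributes $c_{s_1}$. The tied logit of $v$ is thus $\langle c_{g_{r_2}^{-1}(v)},c_{s_1}\rangle$, whose unique maximizer is $v=g_{r_2}(s_1)=s_2$.

The dimension is $O(R\ell)$, the width is $O(R^2\ell)$, and every parameter is an integer of absolute value at most $3$. This gives the stated bit counts.
\end{proof}

\end{document}
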